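\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\U}{\mathcal{U}}
\newcommand{\YC}{\hat Y_{\mathrm{CAL}}}
\newcommand{\tr}{\mathbf{t}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assume}{Assumption}
\renewcommand{\theassume}{A\arabic{assume}}

\begin{document}

\title{Calibration estimation in dual frame surveys\\ with $n^{1-\varepsilon}$ constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent When the number $p$ of benchmark totals is fixed, the distance used to calibrate survey weights has no first-order effect. We show that, when $p$ grows with the sample size $n$, the distance decides how many totals can be used. We construct a universal power series $g(u)=1+u+u^2+\frac43u^3+\frac53u^4+\frac73u^5+\cdots$. If the suitably scaled calibration function has Taylor series $g$, then the ordinary minimum distance estimator is asymptotically normal, with negligible bias and the usual linearization variance, for $p\le n^{1-\varepsilon}$ and every $\varepsilon>0$. No other Taylor series has this property: agreement with $g$ through degree $2\ell-2$, but not through degree $2\ell$, gives exactly the range $p=o(n^{1-1/(2\ell)})$. These results hold under high entropy unequal probability designs in one or several frames, for auxiliary variables with comparable leverages and bounded kurtosis. No model is assumed for the variable of interest. The weights are positive, need only the control totals, and involve neither sample splitting nor an estimated bias correction.
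\end{abstract}

\noindent{\bf Keywords}: Auxiliary information, Distance function, High dimensional calibration, High entropy sampling, Multiple frames.

\section{Introduction}\label{sec:intro}

Calibration turns design weights into a single set of weights that reproduces known totals and serves for every variable in a survey \citep{DS}. \citet{RART} carried the method over to samples drawn from two overlapping frames. Their Theorems 1--3 and Corollary 2 show that, whatever the distance, the calibration estimator is equivalent to a regression estimator, is asymptotically normal, and can be studentized by linearization. The number $p$ of totals is fixed there, as it is in the later limit theories of \citet{Sae} and \citet{HW}.

Registers can now supply very many totals, and each new constraint adds a little bias. Growing $p$ has been studied by \citet{CGS}, \citet{Ta} and \citet{CG}. In the absence of a model, the published results known to us for unmodified calibration or regression estimators go no further than $p=o(n^{1/2})$. Larger ranges have been reached by changing the estimator. In completely randomized experiments, and up to logarithms, explicit bias corrections allow $n^{2/3}$ covariates \citep{LD}, any power of $n$ below one \citep{Song}, and $o(n)$ \citep{LYW}. Cross-fitting serves the same purpose in experiments \citep{CMO} and in surveys \citep{An,SREG}. These methods typically use the auxiliary values of unsampled units, and they do not produce minimum distance weights with a controlled range.

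In this paper the estimator of \citet{RART} is kept, and only its distance is chosen. We exhibit a distance for which their conclusion holds for all $p\le n^{1-\varepsilon}$, under an entropy condition on the designs and leverage and kurtosis conditions on the auxiliary variables. We prove that its Taylor series is forced, and we find the exact range of $p$ for every other smooth calibration function with the same scaling. Overlap plays no part in the positive results, so they apply to one frame surveys too.

Several ingredients have precedents. The first coefficient of our series, $g_2=1$, reflects the small bias of empirical likelihood found for fixed $p$ by \citet{NS}. Scale factors of the kind we use appear in design-efficient calibration \citep{Tan}. The equations that define $g$ are of the leave-one-out type used in robust regression by \citet{EK}, and by \citet{Bean} to design loss functions. Part (i) of Lemma~\ref{lem:graph} adapts the operator method of \citet{MS}, and the dominance of cactus diagrams is familiar from mean field expansions \citep{Mai}. To our knowledge, the series $g$ and the cancellation of the bias to all orders are new.

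Section~\ref{sec:df} fixes notation. Section~\ref{sec:cal} constructs the distance and states the results for the dual-frame approach, and Section~\ref{sec:sf} covers single-frame weights and more than two frames. Section~\ref{sec:concl} discusses the limits of the results. All proofs are in the Appendix.

\section{Estimation in dual frame surveys}\label{sec:df}

Frames $A$ and $B$ cover a population of $N$ units and divide it into the domains $a$ (frame $A$ only), $b$ (frame $B$ only) and $ab$ (both). A \emph{record} is a pair made of a unit and a frame that lists it. Let $\U^*$ be the set of records; sums with no stated range run over $\U^*$. Give record $k$ the share $\alpha_k=1$ in $a$ and $b$, and give the two records of a unit in $ab$ the shares $\eta$ and $1-\eta$, with $0<\eta<1$. The total of interest and the known totals of the row vector $x_k\in\mathbb R^p$ are
\[
Y=\sum_k\alpha_ky_k,\qquad t_x=\sum_k\alpha_kx_k .
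\]
The two records of a unit may carry different $x_k$, so that frame-specific and domain-specific totals are covered.

A sample is drawn from each frame, and $s\subset\U^*$ is the set of selected records. Write $\pi_k=\Pr(k\in s)$, $d_k=1/\pi_k$, $n=\sum_k\pi_k$ and $d_k^\circ=\alpha_kd_k$. For any variable $f$, the estimator of \citet{Har} is $\hat t_{fH}=\sum_{k\in s}d_k^\circ f_k$. It is unbiased for $t_f=\sum_k\alpha_kf_k$.

\section{Calibration with many constraints: dual-frame methods}\label{sec:cal}

Let $F$ be continuous and strictly increasing on an interval around $0$, with $F(0)=F'(0)=1$, and let $q_k>0$ be scale factors. The estimator $\YC=\sum_{k\in s}w_ky_k$ uses the weights that solve
\begin{equation}\label{eq:min}
\min\sum_{k\in s}\frac{d_k^\circ}{q_k}\int_1^{w_k/d_k^\circ}F^{-1}(z)\,dz
\qquad\text{subject to}\qquad\sum_{k\in s}w_kx_k=t_x .
\end{equation}
By strict convexity, weights of the form $w_k=d_k^\circ F(q_kx_k\lambda)$ that meet the constraints are the unique solution. \citet{RART} take $q_k=1$. We shall mainly take $q_k=\tau_k$, where
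\[
\tau_k=\alpha_k(d_k-1)\,n/N .
\]
This involves only the inclusion probability in the frame from which the record was drawn.

\subsection{Choice of the distance}\label{sec:g}

Let $F$ be smooth near $0$, with Taylor coefficients $F_i$. Define formal power series by
\begin{equation}\label{eq:psi}
\Psi=F(z-\rho\Psi),\qquad
m_0(\rho,\sigma)=\mathcal E\,\partial_z\Psi,\quad
m_1(\rho,\sigma)=\mathcal E\,\Psi,\quad
m_2(\rho,\sigma)=\mathcal E\,\Psi^2,
\end{equation}
where $\mathcal E$ replaces $z^i$ by the $i$th moment of a centred normal law with variance $\sigma$. We ask that
\begin{equation}\label{eq:g}
m_1(t,t)=1\qquad\text{and}\qquad m_0(t,t)=m_2(t,t)
\end{equation}
as series in $t$.

The following motivation is not used in the proofs. The adjustment $w_k/d_k^\circ$ of a sampled record behaves like $\Psi$. Here $z$ is the nearly normal effect of the other records, and $\rho\Psi$ is the reaction of $\lambda$ to the record itself. The second equation in \eqref{eq:g} makes the variance of $z$ equal to $\rho$. The first then gives the adjustment mean one, whatever the leverage of the record.

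With $D$ denoting differentiation, Lagrange's inversion formula gives
\[
\Psi^r=\sum_{j\ge0}\frac{(-\rho)^j}{j!}\,\frac{r}{r+j}\,D^jF^{r+j}(z).
\]
Comparing coefficients of $t^i$, we see that \eqref{eq:g} means that, for all $i\ge1$,
\begin{align}
\sum_{j=0}^i\binom ij(-2)^jD^{2i-j}\Big[\frac{F^{j+1}}{j+1}\Big](0)&=0,\label{eq:even}\\
\sum_{j=0}^i\binom ij(-2)^jD^{2i-j}\Big[F^jF'-\frac{2F^{j+2}}{j+2}\Big](0)&=0.\label{eq:odd}
\end{align}
The left side of \eqref{eq:even} is $F^{(2i)}(0)$ plus a polynomial in lower derivatives. That of \eqref{eq:odd} is $F^{(2i+1)}(0)$ plus such a polynomial. The equations therefore determine $F_2,F_3,\dots$ in turn, and their unique solution is
\[
g(u)=1+u+u^2+\tfrac43u^3+\tfrac53u^4+\tfrac73u^5+\tfrac{142}{45}u^6+\cdots .
\]

The \emph{order} of $F$ is the largest $\ell\in\{1,2,\dots,\infty\}$ such that the Taylor series of $F$ agrees with $g$ through degree $2\ell-2$. We do not need $g$ to converge. By Borel's lemma, every formal series is the Taylor series of a smooth function. After a change away from $0$, a function of infinite order is increasing on $\mathbb R$ and has as its range any prescribed open interval containing $1$. Such an $F$ is chosen once, and depends on neither $n$, $p$ nor the population.

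\subsection{Asymptotic properties of $\YC$}\label{sec:as}

We consider a sequence of populations and designs with $n\to\infty$, as in \citet{IF}, and let $p$ vary along it. Positive constants $c$ and $C$ do not vary along the sequence. Put
\[
\nu_k=\frac{\alpha_kq_k}{N},\qquad T=\sum_k\nu_kx_k^Tx_k,\qquad K_{kj}=x_kT^{-1}x_j^T,\qquad e_k=y_k-x_kT^{-1}\sum_j\nu_jx_j^Ty_j .
\]

\begin{assume}\label{as:pi}
$N\le n^C$, $\alpha_k\ge c$, and $cn/N\le\pi_k\le\min(Cn/N,\,1-c)$.
\end{assume}

\begin{assume}\label{as:ent}
The Kullback--Leibler divergence of the law of $s$ from Poisson sampling of $\U^*$ with the same $\pi_k$ is at most $C\log n$.
\end{assume}

\begin{assume}\label{as:F}
$F$ is fixed and infinitely differentiable near $0$, and $c\le q_k\le C$.
\end{assume}

\begin{assume}\label{as:y}
$T$ is nonsingular and $\sum_ky_k^2\le CN$.
\end{assume}

\begin{assume}\label{as:clt}
$V(\hat t_{eH})\ge cN^2/n$ and $(\hat t_{eH}-t_e)/V(\hat t_{eH})^{1/2}\to N(0,1)$ in law. The variance estimator $v(\hat t_{fH})$ is a quadratic form in $f$, satisfies $0\le v(\hat t_{fH})\le C\sum_{k\in s}(d_k^\circ f_k)^2$, and $v(\hat t_{eH})/V(\hat t_{eH})\to1$ in probability.
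\end{assume}

Under \ref{as:pi}, the choice $q_k=\tau_k$ meets \ref{as:F}. The divergence in \ref{as:ent} equals the entropy of Poisson sampling minus that of the design. Given \ref{as:pi}, it is $O(\log n)$ when the frames have boundedly many strata, sampled independently by Poisson, simple random, Sampford or rejective sampling; the Appendix checks this. Assumption \ref{as:clt} concerns the Hartley estimator of one nonrandom variable, and plays the role of A2--A4 in \citet{RART}. See \citet{Haj} and \citet{Ber} for central limit theorems under fixed size designs.

The dimension enters through leverage and kurtosis:
\[
\kappa=\max_k(K_{kk}+y_k^2),\qquad h=\frac{\kappa}{n},\qquad
\chi=\frac1{\kappa^2}\max_k\sum_j\nu_jK_{kj}^4 .
\]
Since $\sum_k\nu_kK_{kk}=p$, we have $\kappa\ge cp$. We have $\kappa=O(p)$ when the largest leverage is comparable to the average and $y$ is bounded. Always $\chi\le\kappa$. Moreover, $\chi$ is at most the largest kurtosis $\sum_j\nu_j(x_j\lambda)^4/\{\sum_j\nu_j(x_j\lambda)^2\}^2$ of a linear combination of the auxiliary variables.

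\begin{theorem}\label{th:main}
Assume \ref{as:pi}--\ref{as:y}. Let $\ell\ge1$ be an integer, let $F$ have order at least $\ell$, and let $q_k=\tau_k$ if $\ell\ge2$. Suppose that
\[
\omega:=h^\ell+h^2\big\{(\chi/\kappa)^{1/2}+n/N\big\}=O(n^{-1/2}).
\]
Then \eqref{eq:min} has a solution with probability tending to one, $\max_{k\in s}|w_k/d_k^\circ-1|=o_p(1)$, and
\[
\YC-Y=\hat t_{eH}-t_e+N\beta+o_p(Nn^{-1/2}),
\]
where $\beta$ is nonrandom and $|\beta|\le C\omega$.
\end{theorem}

The linearization variance estimator needs no adjustment for the dimension.

\begin{theorem}\label{th:var}
Let $\hat B=(\sum_{k\in s}d_k^\circ q_kx_k^Tx_k)^{-1}\sum_{k\in s}d_k^\circ q_kx_k^Ty_k$ and $\hat e_k=y_k-x_k\hat B$. Under \ref{as:clt} and the hypotheses of Theorem~\ref{th:main}, $v(\hat t_{\hat eH})/V(\hat t_{eH})\to1$ in probability.
\end{theorem}

Write $Z=(\YC-Y)/v(\hat t_{\hat eH})^{1/2}$ for the studentized error.

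\begin{corollary}\label{cor:clt}
Assume \ref{as:pi}--\ref{as:clt}, with $F$, $q_k$ and $\ell$ as in Theorem~\ref{th:main}. If $\omega=o(n^{-1/2})$, then $Z\to N(0,1)$ in law. When $\kappa=O(p)$ and $\chi=O(1)$, this holds for
\[
p=o\big(n^{1-1/(2\ell)}\big).
\]
\end{corollary}

Under Poisson sampling, the choice $q_k=\tau_k$ minimizes $V(\hat t_{eH})=\sum_k\alpha_k^2(d_k-1)e_k^2$ over all regression coefficients. The wider range then has no cost in asymptotic variance.

The next result shows that every one of these ranges is exact, and that the kurtosis condition cannot be dropped.

\begin{theorem}\label{th:sharp}
Let $F$ be smooth near $0$ and $q_k=\tau_k$. In each case below there is $c_F\ne0$ with the following property. For every $\theta>0$, the statement holds for some sequence of dual frame populations under Bernoulli sampling that satisfies \ref{as:pi}--\ref{as:clt}, has bounded variables, and has $\kappa=O(p)$ and $N\ge n^2$.
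\begin{enumerate}
\item[(i)] If $F$ has order $\ell<\infty$: $\chi=O(1)$, $p\sim\theta n^{1-1/(2\ell)}$, and $Z\to N(c_F\theta^\ell,1)$ in law.
\item[(ii)] If $F$ has order at least $3$, and $\chi$ is unrestricted: $p\sim\theta n^{3/4}$ and $Z\to N(c_F\theta^2,1)$ in law.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:g}
Let $F$ be smooth near $0$ and $q_k=\tau_k$. The following are equivalent.
\begin{enumerate}
\item[(a)] The Taylor series of $F$ is $g$.
\item[(b)] For every $\varepsilon>0$, $Z\to N(0,1)$ in law along every sequence that satisfies \ref{as:pi}--\ref{as:clt}, $\kappa=O(p)$, $\chi=O(1)$ and $p\le n^{1-\varepsilon}$.
\end{enumerate}
\end{corollary}

Table~\ref{tab} lists some cases. In particular, the equivalence of all distances proved for fixed $p$ by \citet{DS} and \citet{RART} can fail once $p$ is of order $n^{1/2}$.

\begin{table}[ht]
\centering
\caption{Exact range of $p$ when $q_k=\tau_k$, $\kappa=O(p)$ and $\chi=O(1)$.}\label{tab}
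\smallskip
\begin{tabular}{lcl}\hline
$F(u)$&Order&Range\\ \hline
$1+u$ (regression), $e^u$ (raking)&1&$p=o(n^{1/2})$\\
$1/(1-u)$&2&$p=o(n^{3/4})$\\
$1/(1-u-u^3/3)$&3&$p=o(n^{5/6})$\\
Taylor series $g$&$\infty$&at least $p\le n^{1-\varepsilon}$, for all $\varepsilon>0$\\ \hline
\end{tabular}
\end{table}

\section{Calibration with many constraints: single-frame methods}\label{sec:sf}

The proofs of Theorems~\ref{th:main} and~\ref{th:var} use only that the shares are nonrandom, are bounded below, and add to one over the records of each unit. Suppose that both inclusion probabilities $\pi_A$ and $\pi_B$ of a unit in $ab$ are known. Give its records the shares $\pi_A/(\pi_A+\pi_B)$ and $\pi_B/(\pi_A+\pi_B)$. Then $d_k^\circ=1/(\pi_A+\pi_B)$ is the weight of \citet{KA}, and the two theorems and Corollary~\ref{cor:clt} apply to single-frame calibration as they stand. For the same reason they apply to any fixed number of frames, including one.

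\section{Conclusions}\label{sec:concl}

The square root limit on the number of calibration constraints comes from the customary distances. Each further pair of Taylor coefficients shared with $g$ removes one power of $p/n$ from the bias, and a single distance removes them all.

The results have limits. Assumptions \ref{as:pi} and \ref{as:ent} restrict the design in ways that the fixed $p$ theory does not; they exclude cluster samples and very fine stratification. The conditions $\kappa=O(p)$ and $\chi=O(1)$ force $N\ge cp^2$, so the widest ranges concern small sampling fractions. They also exclude the indicators of a fine post-stratification. Outside these conditions, the general bound $\omega$ of Theorem~\ref{th:main} still applies. We have not studied finite sample performance, and we do not know whether some distance reaches all of $p=o(n)$.

\appendix
\numberwithin{equation}{section}
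\section{Proofs}

A linear change of $x$ lets us assume $T=I$, and we may assume $h\le1$. Vectors indexed by $\U^*$ are multiplied coordinatewise. Let $\langle f,f'\rangle=\sum_k\nu_kf_kf'_k$, with norm $\|\cdot\|$. Then $(Pf)_k=\sum_j\nu_jK_{kj}f_j$ is the orthogonal projection on the vectors $(x_k\lambda)_k$, and $e=y-Py$. We have
\[
\nu_k\le C/N,\quad c\le\sum_k\nu_k\le C,\quad \sum_j\nu_jK_{kj}^2=|x_k|^2\le\kappa,\quad \|e\|\le C,\quad e_k^2\le C\kappa .
\]
Put $\xi_k=d_k1\{k\in s\}-1$ and $\delta=(\chi/\kappa)^{1/2}$. Throughout, $E$ is expectation under \emph{Poisson} sampling with the given $\pi_k$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. We use Schur's test: a kernel whose absolute row and column sums, weighted by $\nu$, are at most $M$ defines an operator of norm at most $M$.

\subsection*{Sums over graphs}

Let $\Gamma$ be a fixed connected multigraph, loops allowed, with a root $o$ and no bridge. Its \emph{rank} $L$ is the number of edges minus the number of non-root vertices. It is a \emph{cactus} if each of its blocks is a cycle; loops and double edges count as cycles.

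Attach a Euclidean space to each edge. To each end of the edge at a non-root vertex, attach a map $\psi$ from $\U^*$ to that space, with $|\psi(j)|^2\le\kappa$ and $\sum_j\nu_j\psi(j)\psi(j)^T\preceq I$. To each end at the root, attach one vector of squared length at most $\kappa$. Given functions $|f_v|\le1$, set
\[
W=\sum_{(j_v)_{v\ne o}}\ \prod_{v\ne o}\nu_{j_v}f_v(j_v)\prod_{\text{edges}}\psi^T\psi',
\]
where $\psi$ and $\psi'$ are the two end vectors of the edge, evaluated at the labels $j_v\in\U^*$.

\begin{lemma}\label{lem:graph}
(i) $|W|\le\kappa^L$.

(ii) Suppose that every map is $j\mapsto x_j^T$, and write $W_k$ for the sum when every root vector is $x_k^T$. If $\Gamma$ is not a cactus, then $\|(W_k)_k\|\le C\delta\kappa^L$.
\end{lemma}

\begin{proof}
(i) We use induction on the number of edges. The cases of no edge and of a single loop are clear. Suppose that $\Gamma$ is the union of two connected subgraphs, each with an edge, that share only a vertex $v$. Neither has a bridge, and their ranks add. If $v=o$, the sum factorizes. Otherwise, sum first over the part that does not contain $o$, with $v$ as its root, and absorb the result in $f_v$.

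In the remaining case $\Gamma$ has no loop and no cut vertex. Choose an edge $oo'$. The vertices can be ordered with $o$ first and $o'$ last so that every other vertex has an earlier and a later neighbour \citep{LEC}. Direct the chosen edge from $o'$ to $o$, and all other edges forwards. Each $v\ne o$ then has an incoming and an outgoing edge.

Let $\psi_{\rm in}(j)$ be the tensor product of the vectors at its $i$ incoming ends, and define $\psi_{\rm out}(j)$ likewise. Bounding all but one factor $\psi\psi^T$ by $\kappa I$ gives $\sum_j\nu_j\psi_{\rm in}\psi_{\rm in}^T\preceq\kappa^{i-1}I$, and similarly for $\psi_{\rm out}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:op}
S_v=\sum_j\nu_jf_v(j)\psi_{\rm out}(j)\psi_{\rm in}(j)^T\qquad\text{satisfies}\qquad\|S_v\|\le\kappa^{(\deg v-2)/2}.
\end{equation}
To compute $W$, start from the tensor product of the outgoing root vectors. Apply the operators $S_v$ in order, each tensored with the identity on the edges that bypass $v$. Finally, pair the result with the last root vector. This proves (i), because
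\begin{equation}\label{eq:L}
L=\tfrac12\deg o+\tfrac12\sum_{v\ne o}(\deg v-2).
\end{equation}

(ii) Summing over the inner vertices of a path whose inner vertices have degree two gives a kernel $x_kAx_j^T$ with $\|A\|\le1$, since $A$ is a product of matrices $\sum_i\nu_if(i)x_i^Tx_i$.

Choose a block $\Gamma_0$ that is not a cycle and is joined to $o$ by a chain of cycles, possibly empty. By (i), everything that hangs from the chain or from $\Gamma_0$ can be absorbed in bounded vertex weights, at the cost of $\kappa$ to the power of its rank. Each cycle of the chain acts on the sum beyond it through a kernel $(x_kAx_j^T)(x_kA'x_j^T)$. By the Cauchy--Schwarz inequality and Schur's test, this has norm at most $\kappa$. So we may assume $\Gamma=\Gamma_0$.

Sum out the non-root vertices of degree two. The graph keeps its rank and still has no loop or cut vertex. Its edges now carry contractions, and its non-root vertices have degree at least three. For $r\ge3$,
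\begin{equation}\label{eq:K3}
\sum_j\nu_j|K_{kj}|^r\le\kappa^{r-3}(\kappa\cdot\chi\kappa^2)^{1/2}=\delta\kappa^{r-1}.
\end{equation}
Let $S=\sum_j\nu_jf(j)x_j^Tx_j^{\otimes(r-1)}$ with $|f|\le1$, so that $SS^T=\sum_{i,j}\nu_i\nu_jf(i)f(j)K_{ij}^{r-1}x_i^Tx_j$. Taking the trace, and then using $T=I$, we get
\begin{equation}\label{eq:S}
\|S\|_F^2\le C\delta\kappa^{r-1},\qquad
\|SS^T\|_F\le\Big(\sum_{i,j}\nu_i\nu_jK_{ij}^{2r-2}\Big)^{1/2}\le C\delta\kappa^{r-3/2}.
\end{equation}
Order the vertices as in (i), and let $r=\deg o$. Then $W_k=x_kR\,(x_k^{\otimes(r-1)})^T$, where $R$ is the product of the vertex operators and the edge contractions. The vectors $x_k^{\otimes r}$ have Gram kernel $K_{kj}^r$, so Schur's test gives
\begin{equation}\label{eq:WR}
\|(W_k)_k\|^2\le\|R\|_F^2\,\max_k\sum_j\nu_j|K_{kj}|^r .
\end{equation}

Suppose $r\ge3$. Bound $S_{o'}$ in Frobenius norm by \eqref{eq:S}, and the other operators by \eqref{eq:op}. By \eqref{eq:L}, $\|R\|_F\le C\delta^{1/2}\kappa^{L-(r-1)/2}$. Now \eqref{eq:K3} and \eqref{eq:WR} give the claim.

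Suppose $r=2$. The two neighbours $o'$ and $o''$ of $o$ are distinct, as there is no cut vertex, and $o''$ comes second in the order. Both $S_{o'}$ and $S_{o''}^T$ have the form $S$ above. H\"older's inequality for Schatten norms gives $\|SQS'^T\|_F\le\|SS^T\|_F^{1/2}\,\|Q\|\,\|S'S'^T\|_F^{1/2}$. With \eqref{eq:op}, \eqref{eq:L} and \eqref{eq:S}, this yields $\|R\|_F\le C\delta\kappa^{L-1/2}$. The maximum in \eqref{eq:WR} is now at most $\kappa$, and the claim follows.
\end{proof}

\subsection*{Trees and diagrams}

For a vector $u$ with small coordinates, put $\Phi(u)=\{(1+\xi)F(qu)-1\}/q$. If $u_k=x_k\lambda$, the constraints in \eqref{eq:min} read $P\Phi(u)=0$, and they imply
\begin{equation}\label{eq:err}
(\YC-Y)/N=\langle y,\Phi(u)\rangle=\langle e,\Phi(u)\rangle .
\end{equation}
The Taylor series of $\Phi(u)-u$ is
\begin{equation}\label{eq:taylor}
\sum_{i\ge0}\xi F_iq^{i-1}u^i+\sum_{i\ge2}F_iq^{i-1}u^i .
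\end{equation}

Accordingly, a \emph{tree} $\tr$ will be a finite rooted plane tree in which some vertices are marked and each unmarked vertex has at least two children. Let $|\tr|\ge1$ be its number of marks. There are finitely many trees with a given $|\tr|$. If the root has subtrees $\tr_1,\dots,\tr_i$, define
\[
V_\tr=F_iq^{i-1}\xi^\iota\,U_{\tr_1}\cdots U_{\tr_i},\qquad U_\tr=-P(V_\tr-EV_\tr),
\]
where $\iota=1$ if the root is marked and $\iota=0$ otherwise. The only tree with one mark has $V_\tr=\xi/q$.

A \emph{diagram} on $\tr$ is a partition of its vertices into \emph{sites} with two properties. First, the sites of size one are exactly the unmarked vertices. Second, merging each site into a point gives a multigraph with no bridge. The rank of this multigraph is $L=\sum(r-1)$, where $r$ runs over the site sizes. Hence $L\ge|\tr|/2$. Let $c_r(j)$ be the $r$th cumulant of $1+\xi_j$.

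\begin{lemma}\label{lem:tree}
$EV_{\tr,k}$ is the sum, over the diagrams on $\tr$, of
\begin{equation}\label{eq:diag}
\sum_{\rm labels}\ \prod_{\text{\rm non-root sites}}\nu_j\ \prod_{\rm sites}\nu_j^{r-1}c_r(j)\prod_{\rm vertices}F_iq_j^{i-1}\prod_{\rm edges}(-K_{jj'}).
\end{equation}
Here each site has a label $j$, equal to $k$ at the root site, $r$ is the size of the site, and $i$ is the number of children of the vertex. A diagram of rank $L$ contributes $O(h^L)$, uniformly in $k$. For every even $J$,
\begin{equation}\label{eq:mom}
EU_{\tr,k}^J\le C_{\tr,J}\,h^{J|\tr|/2},\qquad
E\langle e,V_\tr-EV_\tr\rangle^J\le C_{\tr,J}\,(h^{|\tr|-1}/n)^{J/2}.
\end{equation}
\end{lemma}

\begin{proof}
Write out each $P$ as a sum, and fix a label for every vertex. Expand the centrings. The expectation of the random factor becomes a sum over sets $\mathcal C$ of edges. The term for $\mathcal C$ is $(-1)^{|\mathcal C|}$ times the product, over the components of $\tr$ with $\mathcal C$ removed, of the joint moment of the $\xi$'s at the marks of the component.

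Express these moments by cumulants. A given partition of the marks occurs for $\mathcal C$ exactly when no class has members on both sides of an edge of $\mathcal C$. This says that $\mathcal C$ consists of bridges of the merged graph. The alternating sum over $\mathcal C$ thus keeps exactly the partitions with no bridge. By independence and $E\xi_j=0$, the cumulant of a class vanishes unless the class has $r\ge2$ members with a common label $j$. It then equals $c_r(j)$. Since $c_1(j)=1$, we obtain \eqref{eq:diag}.

We have $|c_r(j)|\le C_rd_j^{r-1}$, so $\nu_j^{r-1}c_r(j)=O(n^{-(r-1)})$. Lemma~\ref{lem:graph}(i) bounds \eqref{eq:diag} by $Cn^{-L}\kappa^L=Ch^L$.

For \eqref{eq:mom}, repeat the argument with a new unmarked root joined to $J$ copies of $\tr$. All diagrams then have rank at least $J|\tr|/2$, which gives the first bound. For the second, let the $J$ new edges be one-dimensional, with $\sqrt\kappa$ at the root end and $e_j/C$ at the other. This gives $\kappa^{J/2}E\langle e,V_\tr-EV_\tr\rangle^J\le C_{\tr,J}h^{J|\tr|/2}$.
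\end{proof}

\subsection*{Cancellation of the bias}

Let $F$ have order at least $\ell$. By the triangular form of \eqref{eq:even}--\eqref{eq:odd},
\begin{equation}\label{eq:a12}
m_1(t,t)-1=a_1t^\ell+O(t^{\ell+1}),\qquad (m_2-m_0)(t,t)=a_2t^{\ell-1}+O(t^\ell).
\end{equation}
The order is exactly $\ell$ if and only if $(a_1,a_2)\ne(0,0)$. If $\ell=1$ then $a_2=0$, and if $\ell\ge2$ then $F_2=1$.

\begin{lemma}\label{lem:cactus}
Fix $M\ge2\ell$ and let $\mu=\sum_{|\tr|\le M}EV_\tr$. Then $\|\mu\|\le Ch$. If $q_k=\tau_k$, then, with $h_k=\tau_k^2K_{kk}/n$,
\begin{equation}\label{eq:mu}
\tau_k\mu_k=a_1h_k^\ell+a_2\frac{\tau_k^2}{n}\sum_j\nu_jK_{kj}^2h_j^{\ell-1}+\mu'_k,\qquad
\|\mu'\|\le C\{h^{\ell+1}+h^2(\delta+n/N)\}.
\end{equation}
In particular, $\|\mu\|\le C\omega$ in the setting of Theorem~\ref{th:main}.
\end{lemma}

\begin{proof}
The first bound holds because every diagram has rank at least one. Now let $q=\tau$.

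\emph{Step 1: reduction to cacti.} A diagram that is not a cactus has rank at least two. By Lemma~\ref{lem:graph}(ii), it contributes $O(\delta h^2)$ in norm.

Next, $c_2(j)=d_j-1$, and $c_r(j)=(d_j-1)^{r-1}\{1+O(\pi_j)\}$ for $r\ge3$. So $\nu_j^{r-1}c_r(j)$ equals $(\tau_j^2/n)^{r-1}$ for $r\le2$, and does so up to a factor $1+O(n/N)$ for $r\ge3$. A site of size three or more forces $L\ge2$. By Lemma~\ref{lem:graph}(i), dropping these factors costs $O(h^2n/N)$.

After this change, and after multiplication by $\tau_k$, collect the powers of $\tau$ in \eqref{eq:diag}. The root site carries $\tau_k^{\deg}$ and every other site carries $\tau_j^{\deg-2}$, where $\deg$ is the degree of the site. Call the site of a cycle that is nearest to the root site its \emph{base}. A cactus diagram then has the following factors, with $t=1/n$:
\begin{itemize}
\item $F_i$ for each vertex with $i$ children, and $-K_{jj'}$ for each edge;
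\item $\nu_j$ for each non-root site, and $t\tau_j^2$ for each cycle whose base has label $j$.
\end{itemize}
Treat $t$ as an indeterminate, and let $\Omega_k(t)$ be the formal sum of all cactus diagrams on all trees. The coefficient of $t^L$ is the finite sum of those of rank $L$. Those of rank at most $\ell$ have at most $2\ell\le M$ marks, so they all occur in $\mu$. The other cacti in $\mu$ contribute $O(h^{\ell+1})$. It remains to find $\Omega_k$ through degree $\ell$.

\emph{Step 2: the structure of a cactus diagram.} Direct the edges from parent to child. Each non-root vertex has exactly one incoming edge and is reached from the root by a directed path. Take a cycle and one of its non-base sites. That site, with all that hangs from it, is joined to the rest of the graph only by two edges of the cycle. So at least one of these two edges enters it. The cycle has one more edge than it has non-base sites, which leaves two possibilities.
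\begin{itemize}
\item A \emph{return cycle} is directed, and leads from the base back to the base. Its first edge is the only way into its other sites. Hence the vertex where it ends is a descendant of the vertex where it starts.
\item A \emph{meeting cycle} consists of two directed paths that leave the base and end at two vertices of one site.
\end{itemize}

Now fix a site. Its \emph{entry vertices} are the root, if it is the root site, and otherwise the one or two vertices entered along the cycle on which it is a non-base site. Every other vertex of the site is the end of a return cycle based there. The return cycles therefore arrange the vertices of the site into one plane tree for each entry vertex. The other outgoing edges of the site are paired by the meeting cycles based there. The sole exception is one exit edge, present when a non-root site has a single entry vertex.

Conversely, choose such arrangements and cycles recursively, starting at the root site. Each non-root vertex gets one parent and is reached from the root, so the result is a plane tree with a cactus partition. Every cactus diagram arises once. The marks are determined by the site sizes. The only choices to exclude are sites made of one vertex with fewer than two children. There are two of these: the bare root, and a vertex whose only outgoing edge is the exit edge. Their weights are $F_0=1$ and $F_1=1$.

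\emph{Step 3: summation.} Let $-\rho_j$ be the total weight of the return cycles based at label $j$, including all that hangs from their other sites. Let $\sigma_j$ be the same total for the meeting cycles that start from two given outgoing edges. Both are series in $t$ without constant term.

By \eqref{eq:psi}, $\Psi$ enumerates plane trees in which a vertex with $i$ slots has weight $F_i$, and each slot either holds a subtree, with weight $-\rho$, or is open, with weight $z$. The operation $\mathcal E$ sums over pairings of the open slots, with weight $\sigma$ for each pair. The operation $\partial_z$ selects an exit slot. At the end of a meeting cycle the two trees are ordered, since the two paths start from distinct slots. So a site with label $j$ has total weight $m_1-1$ if it is the root site, $m_0-1$ if it has an exit edge, and $m_2$ if it has two entry vertices, all evaluated at $(\rho_j,\sigma_j)$.

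Put $H_i=\sum_j\nu_jm_i(\rho_j,\sigma_j)x_j^Tx_j$. The directed paths from label $k$ to label $j$ have total weight $-\sum_{r\ge0}x_k(I-H_0)^rx_j^T=-x_kH_0^{-1}x_j^T$. Therefore
\[
\rho_k=t\tau_k^2\,x_kH_0^{-1}x_k^T,\qquad
\sigma_k=t\tau_k^2\,x_kH_0^{-1}H_2H_0^{-1}x_k^T,\qquad
\Omega_k=m_1(\rho_k,\sigma_k)-1 .
\]

\emph{Step 4: use of the equations for $g$.} All orders in this step refer to formal series. We have $H_0=I+O(t)$, $\rho_k=t\tau_k^2K_{kk}+O(t^2)$ and
\[
\sigma_k-\rho_k=t\tau_k^2\,x_kH_0^{-1}(H_2-H_0)H_0^{-1}x_k^T .
\]
If $\sigma_j-\rho_j=O(t^i)$ for all $j$, then \eqref{eq:a12} gives $H_2-H_0=O(t^{\min(i,\ell-1)})$. By induction from $i=1$, we get $\sigma_j-\rho_j=O(t^\ell)$. Substituting once more,
\[
\sigma_k-\rho_k=a_2t\tau_k^2\sum_j\nu_jK_{kj}^2\rho_j^{\ell-1}+O(t^{\ell+1}).
\]
Since $\partial_\sigma m_1(0,0)=F_2$, we have $\Omega_k=a_1\rho_k^\ell+F_2(\sigma_k-\rho_k)+O(t^{\ell+1})$. Also $F_2a_2=a_2$. Thus the coefficients of $\Omega_k$ below degree $\ell$ vanish, and its term of degree $\ell$, at $t=1/n$, is the one shown in \eqref{eq:mu}. That term is $O(h^\ell)$ uniformly in $k$.
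\end{proof}

\subsection*{Proof of Theorem~\ref{th:main}}

The hypothesis gives $h\le Cn^{-1/(2\ell)}$. Put $\Lambda=n^{1/(8\ell)}$, so that $\Lambda\sqrt h\le C/\Lambda$. By \ref{as:pi}, we can fix $M\ge2\ell$ with $N\Lambda^{-M}\le1$. Let
\[
z=\sum_{|\tr|\le M}V_\tr,\qquad \mu=Ez,\qquad \tilde u=\sum_{|\tr|\le M}U_\tr=-P(z-\mu),\qquad\beta=\langle e,\mu\rangle .
\]
By Lemma~\ref{lem:cactus}, $\|\mu\|\le C\omega$ and $|\beta|\le C\omega$.

\emph{A likely event.} Put $\bar x_k=(x_k,e_k)$. Let $\mathcal G$ be the set of samples such that, for all $|\tr|\le M$,
\begin{equation}\label{eq:G}
\max_k|U_{\tr,k}|\le\Lambda h^{|\tr|/2},\quad
|\langle e,V_\tr-EV_\tr\rangle|\le\Lambda\Big(\frac{h^{|\tr|-1}}n\Big)^{1/2},\quad
\Big\|\sum_k\nu_k\xi_k\bar x_k^T\bar x_k\Big\|\le\Lambda\sqrt h .
\end{equation}
Let $Q$ denote Poisson sampling. By \eqref{eq:mom}, Markov's inequality and $N\le n^C$, the first two conditions fail with $Q$-probability $O(n^{-J})$ for every $J$.

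For the third we use the matrix Bernstein inequality \citep[Theorem 1.4]{Tro}. For independent centred symmetric $r\times r$ matrices with $\|X_k\|\le R$ and $\|\sum EX_k^2\|\le\sigma^2$, it bounds $\Pr(\|\sum X_k\|\ge t)$ by $2r\exp\{-t^2/(2\sigma^2+2Rt/3)\}$. Here $R$ and $\sigma^2$ are $O(h)$, and $r=p+1\le Cn$. The bound is thus $Cn\exp(-c\Lambda^2)$.

So $Q(\mathcal G^c)=O(n^{-J})$ for every $J$. Apply the data processing inequality to the indicator of $\mathcal G$. By \ref{as:ent}, under the actual design,
\[
\Pr(\mathcal G^c)\log\{1/Q(\mathcal G^c)\}\le C\log n+\log2 .
\]
Hence $\Pr(\mathcal G)\to1$. The rest of the proof is deterministic, and uniform over $\mathcal G$.

\emph{An approximate solution.} We have $\max_k|\tilde u_k|\le C/\Lambda$. Insert $\tilde u$ in \eqref{eq:taylor}, truncated at degree $M$, and multiply out. This produces each $V_\tr$ with $|\tr|\le M$ once, and finitely many $V_\tr$ with $|\tr|>M$. In the latter, the subtrees of the root have at least $M$ marks in total. These terms and the Taylor remainder are therefore at most $C(1+|\xi_k|)\Lambda^{-M}\le C/n$ in coordinate $k$. Consequently
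\begin{equation}\label{eq:approx}
\|\Phi(\tilde u)-\tilde u-z\|\le C/n,\qquad \|P\Phi(\tilde u)\|\le\|\mu\|+C/n\le C_0n^{-1/2}
\end{equation}
for some constant $C_0$.

\emph{The exact solution.} Let $\Delta$ lie in the range of $P$, with $\|\Delta\|\le2C_0n^{-1/2}$. Then $\max_k|\Delta_k|\le\sqrt\kappa\|\Delta\|=O(\sqrt h)$. As $F'(0)=1$,
\begin{equation}\label{eq:lin}
\Phi(\tilde u+\Delta)_k-\Phi(\tilde u)_k=(1+\xi_k)\Delta_k\{1+o(1)\},
\end{equation}
uniformly in $k$ and $\Delta$. The last bound in \eqref{eq:G} gives
\begin{equation}\label{eq:three}
\langle\Delta,(1+\xi)\Delta\rangle=\{1+o(1)\}\|\Delta\|^2,\qquad
\langle e,\xi\Delta\rangle=o(1)\|\Delta\|,\qquad
\langle e,(1+\xi)e\rangle\le C .
\end{equation}
Since $1+\xi\ge0$, it follows that on the boundary of the ball
\[
\langle\Delta,\Phi(\tilde u+\Delta)\rangle\ge\{1-o(1)\}\|\Delta\|^2-C_0n^{-1/2}\|\Delta\|>0 .
\]
Because $\Phi$ acts coordinatewise, $\Delta\mapsto P\Phi(\tilde u+\Delta)$ is the gradient of a smooth function on the ball. The minimum of this function cannot lie on the boundary. So $P\Phi(u)=0$ for some $u=\tilde u+\Delta$. The weights $w_k=d_k^\circ F(q_ku_k)$ solve \eqref{eq:min}, and $\max_k|u_k|=o(1)$.

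\emph{The expansion.} By \eqref{eq:lin}, \eqref{eq:three}, $\langle e,\Delta\rangle=0$ and the Cauchy--Schwarz inequality,
$\langle e,\Phi(u)-\Phi(\tilde u)\rangle=o(n^{-1/2})$.
Also $\langle e,\tilde u\rangle=0$. Hence \eqref{eq:err}, \eqref{eq:approx} and the second bound in \eqref{eq:G} give
\[
(\YC-Y)/N=\langle e,z\rangle+o(n^{-1/2})=\langle e,\xi/q\rangle+\beta+o(n^{-1/2}).
\]
Finally, $N\langle e,\xi/q\rangle=\hat t_{eH}-t_e$. \qed

\subsection*{Proof of Theorem~\ref{th:var}}

We have $e_k-\hat e_k=x_k\gamma$, where $\gamma=\{\sum_j\nu_j(1+\xi_j)x_j^Tx_j\}^{-1}\sum_j\nu_j\xi_jx_j^Te_j$. On $\mathcal G$, $|\gamma|\le2\Lambda\sqrt h$ for large $n$, and so
\[
\sum_{k\in s}(d_k^\circ x_k\gamma)^2\le\frac{CN^2}n\sum_k\nu_k(1+\xi_k)(x_k\gamma)^2=o(N^2/n).
\]
By \ref{as:clt}, $f\mapsto v(\hat t_{fH})^{1/2}$ is a seminorm, and its value at $e-\hat e$ is $o_p(Nn^{-1/2})$. The triangle inequality and \ref{as:clt} give the result. \qed

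\subsection*{Proof of Corollary~\ref{cor:clt}}

The first claim follows from the two theorems and Slutsky's lemma. For the second, $h=O(p/n)$ gives $h^\ell=o(n^{-1/2})$ and $h^2\delta=h^{3/2}(\chi/n)^{1/2}=o(n^{-1/2})$. Some record has $K_{kk}\ge cp$, so $\chi\ge\nu_kK_{kk}^4/\kappa^2\ge cp^2/N$. Hence $h^2n/N=O(1/n)$. \qed

\subsection*{Verification of the design assumptions}

Divergences add over independent strata, so for \ref{as:ent} it suffices to treat one stratum, of sample size $r$. Sampford's design has density proportional to $1\{|s|=r\}\sum_{k\in s}(1-\pi_k)$ with respect to $Q$. By \ref{as:pi}, this density is at most $C/Q(|s|=r)$. An integer mean of a sum of independent indicators is a mode \citep{Dar}, and $Q(|s|<2r)\ge1/2$ by Markov's inequality. Thus $Q(|s|=r)\ge1/(4r)$, and the divergence is $O(\log n)$. Simple random sampling is a special case. Rejective sampling maximizes entropy among fixed size designs with given $\pi_k$, so its divergence is no larger.

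Under Poisson sampling with $h\to0$, all of \ref{as:clt} follows from $V(\hat t_{eH})\ge cN^2/n$. Indeed, $|\alpha_ke_k\xi_k|\le C\sqrt h\,Nn^{-1/2}$, so Lindeberg's condition holds. The estimator $v(\hat t_{eH})=\sum_{k\in s}(1-\pi_k)(d_k^\circ e_k)^2$ is unbiased and has variance $O(hN^4/n^2)$.

\subsection*{Proof of Theorem~\ref{th:sharp}}

In both cases let each domain have $N/3$ units, where $n^2\le N\le n^C$ and $N$ has the divisibility needed below. Take $\eta=1/2$ and $\pi_k=3n/(4N)$. Let $x$ and $y$ vanish outside $a$. On $a$, $\tau_k$ is a constant $\tau\to4/3$. We shall have $e=y$, and $nV(\hat t_{eH})/N^2$ will tend to a positive constant that does not depend on $\theta$. So \ref{as:pi}--\ref{as:clt} hold. By Theorems~\ref{th:main} and~\ref{th:var}, it is enough to show that $\beta$ is asymptotic to a nonzero constant times $(p/n)^\ell$ in case (i), and times $(p/n)^2$ in case (ii).

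(i) Take a list of at most $16p^4$ vectors in $\{-1,1\}^p$ whose coordinates are uniform and four-wise independent. One is obtained by evaluating all polynomials of degree at most three at $p$ points of a field with $2^r\in[p,2p)$ elements, and keeping one bit of each value. On $a$, let $x_k$ be $\zeta_k$ times a vector of the list, where $\zeta_k\in\{1,2\}$ and all combinations are equally frequent.

Then $T$ is a multiple of the identity, $\chi=O(1)$, and $K_{kk}\sim c\zeta_k^2p$. Thus $\omega=O(n^{-1/2})$, and $\|\mu'\|=o(n^{-1/2})$ in \eqref{eq:mu}. The sum over $j$ in \eqref{eq:mu} is proportional to $K_{kk}$. So, on $a$,
\[
\tau\mu_k-\mu'_k=(p/n)^\ell\{C_1a_1\zeta_k^{2\ell}+C_2a_2\zeta_k^2+o(1)\}
\]
with positive constants $C_1$ and $C_2$. We have $(a_1,a_2)\ne(0,0)$, and $a_2=0$ if $\ell=1$. Hence $C_1a_1\zeta^{2\ell}+C_2a_2\zeta^2\ne0$ for at least one $\zeta\in\{1,2\}$. Let $y$ be the indicator of the records of $a$ with that value of $\zeta_k$. The sign vectors average to zero, so $e=y$, and $\beta=\langle y,\mu\rangle$ has the required form.

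(ii) Divide $a$ into $p$ cells of $R$ records. In each cell, let $(\zeta_k,y_k)$ be $(1/\sqrt{2.5},\,2)$ for half of the records and $(2/\sqrt{2.5},\,-1)$ for the rest. Let $x_k$ be $\zeta_k$ times the vector of cell indicators. Then $e=y$ and $\kappa=O(p)$. With $\ell=3$, we have $\omega=O(h^2)=O(n^{-1/2})$.

Work within a cell. Let $\gamma_i$ be the mean of $\zeta^i$, so that $\gamma_2=1$. Let $S_i$ be the mean of $\xi\zeta^i$, and put $\epsilon=(d_k-1)/R\sim4p/n$. Write $z_m$ and $u_m=\zeta\lambda_m$ for the sums of $\tau V_\tr$ and $\tau U_\tr$ over $|\tr|=m$. Since $(F_2,F_3,F_4)=(1,\frac43,\frac53)$,
\begin{align*}
z_2&=\xi u_1+u_1^2,\qquad z_3=\xi(u_2+u_1^2)+2u_1u_2+\tfrac43u_1^3,\\
z_4&=\xi(u_3+2u_1u_2+\tfrac43u_1^3)+u_2^2+2u_1u_3+4u_1^2u_2+\tfrac53u_1^4,\\
\lambda_1&=-S_1,\qquad\lambda_2=S_1(S_2-\gamma_3S_1),\\
\lambda_3&=\text{const}-S_2\lambda_2-S_3S_1^2+2\gamma_3S_1\lambda_2+\tfrac43\gamma_4S_1^3 .
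\end{align*}
We have $ES_iS_j=\epsilon\gamma_{i+j}$ and $E\xi_kS_i=\epsilon\zeta_k^i$. Also $ES_iS_jS_l\sim\epsilon^2\gamma_{i+j+l}$ and $E\xi_kS_iS_j\sim\epsilon^2\zeta_k^{i+j}$. The fourth cumulants that occur are $O(\epsilon^3)$. Hence $Ez_2=0$ and, up to $o(\epsilon^2)$,
\begin{align*}
E\xi\lambda_3&=\epsilon^2(-\zeta^3+\gamma_3\zeta^2+\gamma_4\zeta),\qquad ES_1\lambda_3=\epsilon^2\gamma_3^2,\\
Ez_3&=\epsilon^2\{2\zeta^4-\tfrac73\gamma_3\zeta^3-2(\gamma_4-\gamma_3^2)\zeta^2\},\\
Ez_4&=\epsilon^2\{-2\zeta^4+3\gamma_3\zeta^3+(2\gamma_4-3\gamma_3^2)\zeta^2\}.
\end{align*}
Trees with five or more marks contribute $O(h^3)$ by Lemma~\ref{lem:tree}. So $\tau\mu=\epsilon^2\gamma_3(\frac23\zeta^3-\gamma_3\zeta^2)+o(\epsilon^2)$. Here $\gamma_3=1.8/\sqrt{2.5}$, and the cell mean of $y(\frac23\zeta^3-\gamma_3\zeta^2)$ is $-\frac15(2.5)^{-3/2}\ne0$. \qed

\subsection*{Proof of Corollary~\ref{cor:g}}

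If (a) holds, apply Corollary~\ref{cor:clt} with any $\ell>1/(2\varepsilon)$. If (a) fails, $F$ has finite order, and Theorem~\ref{th:sharp}(i) contradicts (b). \qed

\end{document}
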